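\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{Acceleration without Smoothing:\\ Optimal Transport and Submodular Minimization\\ in $\tilde O(n/\eps^{4/3})$ Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimal transport (OT) to $n$ target points amounts to minimizing the non-smooth Kantorovich functional. Accelerated methods smooth this functional first, and to do so they read the individual costs. We show that the $1/\eps^2$ rate can be beaten with no smoothing, using only the fact that the functional is diagonally dominant. Every diagonally dominant convex function that is $1$-Lipschitz in the $\ell_\infty$ norm can be minimized over the unit box, to error $\eps$, from $\tilde O(n/\eps^{4/3})$ single partial derivatives. For OT, each query is the mass of one Laguerre cell, and the source measure and the bounded cost are arbitrary. The theorem also applies to the Lov\'asz extension. It minimizes any submodular function with values in $[-1,1]$ to error $\eps$ with $\tilde O(n/\eps^{4/3})$ evaluations, and any submodular function with integer values in $[-M,M]$ exactly with $\tilde O(nM^{4/3})$ evaluations. The best previous bounds that are nearly linear in $n$ were $\tilde O(n/\eps^2)$ and $\tilde O(nM^2)$. The proof uses entropy: a momentum method changes phase-space volume only by a fixed factor, so rare random perturbations keep it away from the kinks, and most derivatives can be reused.
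\end{abstract}

\section{Introduction}
Optimal transport (OT) compares probability measures by the cost of moving one onto the other, and it is a standard tool in learning, imaging and economics \cite{PC}. When the target has $n$ atoms, the problem reduces to minimizing a convex function of $n$ variables, the Kantorovich functional. Its $j$th partial derivative is the mass of the $j$th Laguerre cell minus the $j$th target mass. In general the functional is not differentiable.

If the cost is an explicit $n\times n$ matrix with bounded entries, the lack of smoothness is well understood. The Sinkhorn algorithm \cite{Cuturi} takes $\tilde O(n^2/\eps^2)$ operations \cite{DGK}. An, Lei and Gu \cite{ALG} replace the maximum in the $c$-transform by Log-Sum-Exp, following Nesterov \cite{Nes05}, and apply an accelerated gradient method. This turns the $1/\eps^2$ rate of the subgradient method into $1/\eps$, at total cost $\tilde O(n^{2.5}/\eps)$. Other methods reach $\tilde O(n^2/\eps)$ \cite{BJKS,JST} and $\tilde O(n^2)$ \cite{BLL}. Here $\tilde O$ hides powers of $\log(n/\eps)$. All of these methods use the matrix entries. Less is known when only the cell masses can be observed, as in semi-discrete OT or in a market where one sees aggregate demand \cite{PLW}. The analyses of the Oliker--Prussner and damped Newton methods need regularity of the source and the cost \cite{KMT,MT}. Without it, the subgradient method uses $O(n^2/\eps^2)$ cell masses, and cutting plane methods \cite{LSW} use $\tilde O(n^2)$.

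The same obstacle appears in submodular function minimization, where the non-smooth function is the Lov\'asz extension \cite{Lov} and there is no formula to smooth. For values in $[-1,1]$, Chakrabarty, Lee, Sidford and Wong \cite{CLSW} obtained error $\eps$ with $\tilde O(n^{5/3}/\eps^2)$ evaluations, by updating subgradients instead of recomputing them. Axelrod, Liu and Sidford \cite{ALS} improved this to $\tilde O(n/\eps^2)$, which gives exact minimization in $\tilde O(nM^2)$ evaluations for integer values in $[-M,M]$. Cutting planes give $\tilde O(n^2\log M)$ \cite{LSW}. Randomized smoothing has been used to reduce the number of parallel rounds, but with $\tilde O(n^2/\eps^2)$ evaluations \cite{CGJS}. To our knowledge, no bound for general submodular functions has been subquadratic in both $n$ and $1/\eps$.

\textbf{Our Method} An, Lei and Gu remark that the Hessian of their smoothed functional is diagonally dominant \cite[proof of Lemma 6]{ALG}. This property survives when the smoothing is removed, and it is the only structure we use. It implies that two queries along the $j$th axis bracket the $j$th partial derivative on a whole cube. So a rounded derivative can be reused for as long as the iterate stays away from the places where it jumps. The difficulty is that descent methods are attracted to these places. We use a momentum iteration that multiplies phase-space volume by a constant close to $1$, and we add rare Gaussian perturbations of all sizes. If many coordinates were concentrated near their jumps, a perturbation would create a lot of entropy. The iteration cannot remove this entropy, and there is room for only $\tilde O(n)$ of it.

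The iteration is a form of the double averaging method of Nesterov and Shikhman \cite{NS}, whose continuous limit is accelerated mirror descent \cite{KBB}. Its convergence proof is standard \cite{NS,Cut}. Reusing subgradients is the idea of \cite{CLSW,ALS}, and certificates that expire come from kinetic data structures \cite{BGH}. Bounding time-averaged Fisher information by total entropy is a technique from hydrodynamic limits \cite{GPV,OVY}. Our balance between rounding and sampling is analogous to Novak's adaptive Monte Carlo quadrature for monotone functions \cite{Novak}. The new step is to turn entropy production into a bound on the number of queries.

The contributions are the following. (i) Any diagonally dominant convex function that is $1$-Lipschitz in $\ell_\infty$ can be minimized over a unit box from $\tilde O(n/\eps^{4/3})$ partial derivatives. (ii) OT with an arbitrary source and a bounded cost can be solved to accuracy $\eps$ from $\tilde O(n/\eps^{4/3})$ cell masses. (iii) Submodular minimization takes $\tilde O(n/\eps^{4/3})$ evaluations approximately and $\tilde O(nM^{4/3})$ exactly. For bounded integer marginal values, these bounds become $\tilde O(n/\eps)$ and $\tilde O(nM)$.

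\section{Optimal Transport and Diagonal Dominance}
This section puts the two problems in a common form. All proofs are in Appendix~\ref{app}.

\begin{problem}[Kantorovich Problem]\label{pr:ot}
Let $\mu$ be a probability measure on a measurable space, let $\nu$ be a probability vector on points $y_1,\dots,y_n$, and let $c(x,y_j)\in[0,1]$ be measurable in $x$. Find
\[
M_c(\mu,\nu)=\inf\Big\{\int c\,dP:\ P\text{ has marginals }\mu\text{ and }\nu\Big\}.
\]
\end{problem}

The \emph{Kantorovich functional} is
\begin{equation}\label{eq:E}
E(\psi)=\int\max_j\{\psi_j-c(x,y_j)\}\,d\mu(x)-\sum_{j=1}^n\nu_j\psi_j ,\qquad \psi\in\R^n,
\end{equation}
and $M_c(\mu,\nu)=-\min E$. The \emph{Laguerre cell} $V_j(\psi)$ is the set of $x$ at which the index $j$ attains the maximum in Eqn.~\eqref{eq:E}.

\begin{problem}[Submodular Minimization]\label{pr:sfm}
Let $f:2^{[n]}\to[-M,M]$ satisfy $f(\emptyset)=0$. Suppose the marginal value $f(S\cup\{j\})-f(S)$ is nonincreasing in $S\subseteq[n]\setminus\{j\}$ for each $j$. Given $M$ and an oracle that evaluates $f$, minimize $f$.
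\end{problem}

For $u\in\R^n$, choose an order with $u_{j_1}\ge\dots\ge u_{j_n}$ and put $S_i=\{j_1,\dots,j_i\}$. The \emph{Lov\'asz extension} is
\[
\hat f(u)=\sum_{i=1}^n u_{j_i}\big(f(S_i)-f(S_{i-1})\big).
\]
It is convex and $3M$-Lipschitz in $\ell_\infty$, and its minimum over $[0,1]^n$ equals $\min f$. For $u\in[0,1]^n$, the value $\hat f(u)$ is a convex combination of $f(S_0),\dots,f(S_n)$. See \cite{Lov} and \cite[Fact 2.4]{CGJS}.

\begin{definition}[Diagonal dominance]\label{def:dd}
Let $F:\R^n\to\R$ be convex, and let $g_j(\psi)$ be its right partial derivative in coordinate $j$. We call $F$ \emph{diagonally dominant} if
\[
g_j(\psi+u)\ge g_j(\psi)\qquad\text{for all $j,\psi,u$ with } u_j=\|u\|_\infty .
\]
\end{definition}

For a $C^2$ function this says that $\partial_{jj}F\ge\sum_{i\ne j}|\partial_{ij}F|$. From now on, $F$ is convex, diagonally dominant and $1$-Lipschitz in $\ell_\infty$, and we minimize it over $Q=[-1,1]^n$. A \emph{query} is a pair $(j,\psi)$ with $\psi\in\R^n$, and its answer is the single number $g_j(\psi)\in[-1,1]$. We count queries, and we allow exact arithmetic and sampling of real numbers. At Lebesgue-almost every $\psi$, the function $F$ is differentiable, $g(\psi)=\nabla F(\psi)$ and $\|g(\psi)\|_1\le1$.

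\begin{lemma}\label{lem:ex}
The functions $F(\psi)=\frac12E(\psi)$ and $F(\psi)=\frac{2}{3M}\hat f\big(\frac{\psi+\mathbf 1}{2}\big)$ satisfy these assumptions. A query costs one cell mass $\mu(V_j(\psi))$ in the first case, and two evaluations of $f$ in the second.
\end{lemma}

\section{Acceleration without Smoothing}
We keep a rounded version of every partial derivative exactly up to date, and we correct the rounding error by sampling. Fix $\eps\in(0,1]$ and set
\begin{equation}\label{eq:par}
\delta=\frac{\eps}{16},\quad h=\frac{\delta^2}{n},\quad L=\Big\lceil\log_2\frac1h\Big\rceil,\quad T=\Big\lceil\frac Lh\Big\rceil,\quad \eta=\frac n\delta .
\end{equation}
Thus $L\ge8$, $L=O(\log(2n/\eps))$ and $Th\le2L$. We use the scales
\begin{equation}\label{eq:scales}
\beta=2+\frac3L,\qquad r_\ell=h\beta^\ell,\qquad s_\ell=\frac{r_\ell}{6L^{3/2}}\qquad(0\le\ell\le L).
\end{equation}
Since $(\beta/2)^L\le e^{3/2}$, we have $1\le r_L<9$ and $s_\ell\le1$.

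\begin{definition}[$(K,q)$-quantizer]
Let $\mathcal R\subseteq[-1,1]$ be a known set containing all the values $g_j(\psi)$. For an integer $K\ge1$ and $q\in[0,\frac12]$, a \emph{$(K,q)$-quantizer} is a nondecreasing map $\chi:\mathcal R\to\{0,\dots,K\}$ such that
\[
\operatorname{diam}\chi^{-1}(\chi(\tau))\le q\,(|\tau|+1/n)\qquad\text{for all }\tau\in\mathcal R .
\]
\end{definition}

For $q>0$, cutting $[-1,1]$ at the points $\pm((1+q)^i-1)/n$, $i\ge0$, gives a quantizer with $K=O(\log(2n)/q)$. If $\mathcal R$ is finite, we may instead take $q=0$ and $K\le|\mathcal R|$. Given a quantizer, write $\chi_j(\psi)=\chi(g_j(\psi))$ and
\[
\omega_j(\psi,r)=\chi_j(\psi+re_j)-\chi_j(\psi-re_j),\qquad \omega(\psi,r)=\sum_{j=1}^n\omega_j(\psi,r).
\]
The integer $\omega_j(\psi,r)\in\{0,\dots,K\}$ counts the jumps of $\chi_j$ on a segment around $\psi$. It is nondecreasing in $r$, and it can be computed with two queries. Diagonal dominance enters the analysis only through the next lemma.

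\begin{lemma}[Bracketing]\label{lem:br}
If $\|\psi'-\psi\|_\infty\le d/2$, then $\omega_j(\psi',r)\le\omega_j(\psi,r+d)$ for all $r\ge0$. If in addition $\omega_j(\psi,d)=0$, then $\chi_j(\psi')=\chi_j(\psi)$.
\end{lemma}

Let $b_j$ and $\Delta_j$ be the infimum and the diameter of the class $\chi^{-1}(\chi_j(\psi))$, and let $p_j=2q\Delta_j\le1$. For $U$ uniform on $[0,1]^n$, define
\begin{equation}\label{eq:est}
\hat g_j(\psi,U)=\begin{cases} b_j+\big(g_j(\psi)-b_j\big)/p_j,& U_j<p_j,\\ b_j,&\text{otherwise.}\end{cases}
\end{equation}

\begin{lemma}\label{lem:est}
If $F$ is differentiable at $\psi$, then
\[
\Ex\hat g=g(\psi),\qquad \Ex\|\hat g-g(\psi)\|_2^2\le1,\qquad \Ex\|\hat g\|_2^2\le2 .
\]
Given $\chi_1(\psi),\dots,\chi_n(\psi)$, computing $\hat g$ takes at most $4q^2$ queries in expectation.
\end{lemma}

Throughout, $Z$ denotes an independent standard Gaussian vector in $\R^n$. A \emph{perturbation} $\xi$ equals $s_\ell Z$ with probability
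\[
\pi_\ell=\frac{\delta h}{L\,r_\ell}\qquad(0\le\ell<L),
\]
and equals $0$ otherwise. These probabilities sum to at most $2\delta/L$. Take $\psi^0,v^0$ uniform on $Q$, perturbations $\xi^1,\dots,\xi^T$, and $U^1,\dots,U^T$ uniform on $[0,1]^n$, all independent. Let $A_t=(1-h)^{T-t}$, $a_0=A_0$ and $a_t=hA_t$ for $t\ge1$, so that $\sum_{t=0}^Ta_t=1$. For $t=1,\dots,T$, the iteration is
\begin{equation}\label{eq:it}
\begin{aligned}
z^t&=\Pi_Q(v^{t-1}),\\
\psi^t&=(1-h)(\psi^{t-1}+\xi^t)+hz^t,\\
v^t&=v^{t-1}-\eta a_t\,\hat g(\psi^t,U^t),
\end{aligned}
\end{equation}
where $\Pi_Q$ clips each coordinate to $[-1,1]$. The output is $\hat\psi=\Pi_Q(\psi^T)$.

To run Eqn.~\eqref{eq:it} we need every $\chi_j(\psi^t)$. We obtain these values by the following rule.
\begin{quote}
\textbf{Refresh rule.} To refresh coordinate $j$ at step $t$, query $g_j$ at $\psi^t$ and at $\psi^t\pm r_\ell e_j$ for $0\le\ell\le L$, and store $\chi_j(\psi^t)$. Let $\rho$ be the largest $r_\ell$ with $\omega_j(\psi^t,r_\ell)=0$, or $\rho=0$ if there is none. Refresh $j$ again at the first step $t'>t$ with $\sum_{i=t}^{t'-1}\|\psi^{i+1}-\psi^i\|_\infty>\rho/2$. All coordinates are refreshed at step $1$.
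\end{quote}
By Lemma~\ref{lem:br}, the stored value always equals $\chi_j$ at the current iterate. So the rule affects the cost but not the trajectory. In particular, the increment of $v$ at step $t$ depends only on $\psi^t$ and $U^t$. The entropy argument relies on this.

Let $\Xi=\sum_{t=1}^T\|\xi^t\|_\infty$. \emph{The algorithm} draws the perturbations in advance, redraws them until $\Xi\le1$, and then runs Eqn.~\eqref{eq:it} with the refresh rule. Lemmas~\ref{lem:conv}, \ref{lem:ent} and~\ref{lem:count} concern the process without this redrawing, in which the perturbations are independent.

Each $\psi^t$ has a density, so $F$ is almost surely differentiable there. We measure the error against the affine lower bound
\[
\bar F(u)=\sum_{t=0}^Ta_t\big(F(\psi^t)+\langle g(\psi^t),u-\psi^t\rangle\big)\le F(u),
\]
through the gap
\[
\Gamma=F(\hat\psi)-\min_Q\bar F\ \ge\ F(\hat\psi)-\min_QF\ \ge\ 0 .
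\]

\begin{lemma}[Convergence]\label{lem:conv}
$\Ex\,\Xi\le\delta$ and $\Ex\,\Gamma\le8\delta$.
\end{lemma}

The number of steps is $T=\tilde O(n/\eps^2)$, as for the subgradient method. The saving comes from the fact that few refreshes are needed. For a random vector $Y$ with smooth positive density $p$, let $J(Y)=\int\|\nabla\log p\|_2^2\,p$ be its Fisher information. For any random vector $X$ in $\R^n$, put
\[
\mathcal J(X)=\sum_{\ell=0}^{L-1}r_\ell\,J(X+s_\ell Z).
\]
The next lemma bounds this quantity along the trajectory. The one after it shows that a random point with small $\mathcal J$ has few jumps nearby, at every scale.

\begin{lemma}[Entropy production]\label{lem:ent}
$\displaystyle h\sum_{t=0}^{T-1}\mathcal J(\psi^t)=O(nL^5/\delta)$.
\end{lemma}

\begin{lemma}[Few nearby jumps]\label{lem:hardy}
For every random vector $X$ in $\R^n$ and every $0\le\ell\le L$,
\[
\frac{\Ex\,\omega(X,r_\ell)}{r_\ell}\le45K\big(n+L\,\mathcal J(X)\big).
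\]
\end{lemma}

\begin{lemma}[Refreshes]\label{lem:count}
The total number $N$ of refreshes satisfies $\Ex\big[N\,\mathbf 1\{\Xi\le1\}\big]=O(nKL^7/\delta)$.
\end{lemma}

\begin{theorem}\label{thm:main}
Let $F$ be convex, diagonally dominant and $1$-Lipschitz in $\ell_\infty$. Given a $(K,q)$-quantizer, the algorithm returns $\hat\psi\in Q$ with
\[
\Ex F(\hat\psi)-\min_QF\le\Ex\,\Gamma\le\eps ,
\]
and its expected number of queries is
\begin{equation}\label{eq:cost}
O\Big(\frac{nKL^8}{\eps}+\frac{nq^2L}{\eps^2}\Big).
\end{equation}
In particular, $O\big(n\,\eps^{-4/3}\log^9(2n/\eps)\big)$ expected queries suffice for every such $F$. If the partial derivatives take values in a known set of size $K$, then $O\big(nK\eps^{-1}\log^8(2n/\eps)\big)$ suffice.
\end{theorem}

The exponent $4/3$ comes from balancing the two terms of Eqn.~\eqref{eq:cost}, with $K=\tilde O(1/q)$, at $q\approx\eps^{1/3}$. Apart from the queries, the algorithm performs $O(n)$ elementary operations per step and per query.

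\section{Applications}
We now return to the two problems of Section 2.

\textbf{Cell Masses} The trajectory yields a transport plan as well as a potential. Let $P^t$ be the plan that sends each cell $V_j(\psi^t)$ to $y_j$, and let $\bar P=\sum_ta_tP^t$. Its first marginal is $\mu$. Call its second marginal $\bar\nu$. No further queries are needed to specify $\bar P$.

\begin{corollary}\label{cor:ot}
For every instance of Problem~\ref{pr:ot} and every $\eps\in(0,1]$, an expected $O(n\eps^{-4/3}\log^9(2n/\eps))$ cell masses suffice to find $\hat\psi$ and $\bar P$ with $-E(\hat\psi)\le M_c(\mu,\nu)$ and
\[
\Ex\big[-E(\hat\psi)\big]\ge M_c(\mu,\nu)-\eps,\qquad \Ex\int c\,d\bar P\le M_c(\mu,\nu)+\eps,\qquad \Ex\|\bar\nu-\nu\|_1\le2\eps .
\]
\end{corollary}

A full gradient consists of $n$ cell masses. So the total cost is that of $\tilde O(\eps^{-4/3})$ gradients, with only logarithmic dependence on $n$. The source may have atoms, and it may live in any dimension.

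\textbf{Submodular Functions} Rounding $\hat\psi$ to its best level set gives the following bounds.

\begin{corollary}\label{cor:sfm}
Let $f$ be as in Problem~\ref{pr:sfm}, and let $\eps,\gamma\in(0,\frac12]$.
\begin{enumerate}
\item[(a)] An expected $O(n\eps^{-4/3}\log^9(2n/\eps))$ evaluations suffice to find $S$ with $\Ex f(S)\le\min f+\eps M$.
\item[(b)] If $f$ is integer valued and $M\ge1$, then $O(nM^{4/3}\log^9(2nM)\log(1/\gamma))$ evaluations suffice to find an exact minimizer with probability at least $1-\gamma$.
\item[(c)] If all marginal values are integers in $[-D,D]$, for a known $D\ge1$, then $\eps^{-4/3}$ in (a) can be replaced by $D/\eps$, and $M^{4/3}$ in (b) by $DM$.
\end{enumerate}
\end{corollary}

Table~\ref{tab} compares these bounds with earlier ones. The bound of \cite{ALS} makes exact minimization subquadratic in $n$ for $M\le n^{1/2-\alpha}$, with any fixed $\alpha>0$. Corollary~\ref{cor:sfm} extends this range to $M\le n^{3/4-\alpha}$, and to $M\le n^{1-\alpha}$ when the marginal values are bounded.

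\begin{table}[h]
\centering
\caption{Evaluations needed to minimize a general submodular function with values in $[-M,M]$, up to logarithmic factors.}\label{tab}
\smallskip
\begin{tabular}{lcc}
\toprule
 & Additive error $\eps M$ & Exact, integer values\\
\midrule
Lee, Sidford and Wong \cite{LSW} & $n^2$ & $n^2$\\
Chakrabarty, Lee, Sidford and Wong \cite{CLSW} & $n^{5/3}/\eps^2$ & $nM^3$\\
Axelrod, Liu and Sidford \cite{ALS} & $n/\eps^2$ & $nM^2$\\
This paper & $n/\eps^{4/3}$ & $nM^{4/3}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
Diagonal dominance is enough to beat the $1/\eps^2$ rate of non-smooth optimization with a number of queries nearly linear in $n$. It gives $\tilde O(n/\eps^{4/3})$ queries both for the unsmoothed Kantorovich functional and for general submodular functions. These are bounds on queries. We do not improve the running time of OT with an explicit cost matrix, and we have not tried to optimize the logarithmic factors or the arithmetic between queries. We also do not show that the exponent $4/3$ is optimal. It remains open whether $\tilde O(n/\eps)$ queries suffice when the partial derivatives take many values.

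\appendix
\section{The Proofs}\label{app}
The proofs follow the order of the statements. All implied constants are absolute.

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:ex}}]
Each of the two terms of Eqn.~\eqref{eq:E} is convex and $1$-Lipschitz in $\ell_\infty$. The right derivative of the integrand in $\psi_j$ is the indicator of $V_j(\psi)$. By dominated convergence, $F=E/2$ has
\[
g_j(\psi)=\tfrac12\big(\mu(V_j(\psi))-\nu_j\big).
\]
If $u_j=\|u\|_\infty$, then $V_j(\psi)\subseteq V_j(\psi+u)$, so $g_j$ does not decrease.

The second function is convex and $1$-Lipschitz by the quoted properties of $\hat f$. A small increase of $\psi_j$ places $j$ directly after the set $S=\{i:\psi_i>\psi_j\}$ in the sorted order. Hence
\[
g_j(\psi)=\frac{f(S\cup\{j\})-f(S)}{3M}.
\]
Adding a vector $u$ with $u_j=\|u\|_\infty$ can only shrink $S$. By submodularity, $g_j$ does not decrease.
\end{proof}

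\begin{proof}[\textbf{Proof of Lemma~\ref{lem:br}}]
Each of the vectors $u=de_j\pm(\psi-\psi')$ has $u_j\ge d/2\ge|u_i|$ for $i\ne j$. By diagonal dominance and the monotonicity of $\chi$,
\[
\chi_j(\psi-(r+d)e_j)\le\chi_j(\psi'-re_j)\le\chi_j(\psi'+re_j)\le\chi_j(\psi+(r+d)e_j).
\]
This gives the first claim. For $r=0$, it shows that $\chi_j(\psi')$ lies between $\chi_j(\psi-de_j)$ and $\chi_j(\psi+de_j)$. So does $\chi_j(\psi)$, which gives the second claim.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:est}}]
If $\Delta_j=0$, then $\hat g_j=b_j=g_j$ and no query is made. This covers the case $q=0$. Otherwise $\Ex\hat g_j=g_j$, and the variance of $\hat g_j$ is at most $\Delta_j^2/p_j=\Delta_j/(2q)$. Now
\[
\sum_j\Delta_j\le q(\|g\|_1+1)\le2q .
\]
So the variances sum to at most $1$, and $\sum_jp_j\le4q^2$. The bound on $\Ex\|\hat g\|_2^2$ follows from $\|g\|_2\le1$.
\end{proof}

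Before the next proof, we record why the iterates have densities. A step of Eqn.~\eqref{eq:it} is the composition of three maps of $\R^{2n}$:
\begin{equation}\label{eq:maps}
\begin{aligned}
&\text{(I)}&(\psi,v)&\mapsto(\psi+\xi^t,\ v),\\
&\text{(II)}&(\psi,v)&\mapsto\big((1-h)\psi+h\Pi_Q(v),\ v\big),\\
&\text{(III)}&(\psi,v)&\mapsto\big(\psi,\ v-\eta a_t\hat g(\psi,U^t)\big).
\end{aligned}
\end{equation}
For fixed $\xi^t$ and $U^t$, each is a Borel bijection. By Fubini's theorem, (I) and (III) preserve Lebesgue measure, and (II) multiplies it by $(1-h)^n$. No continuity of $\hat g$ is needed. Hence $(\psi^t,v^t)$ has a bounded density for every $t$.

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:conv}}]
Since $2n\le1/h\le2^L$, we have $\Ex\|Z\|_\infty\le\sqrt{2\ln(2n)}\le3\sqrt L$. Therefore
\begin{equation}\label{eq:xi}
\Ex\|\xi^t\|_\infty\le\sum_{\ell<L}\pi_\ell\,\frac{r_\ell}{2L}=\frac{\delta h}{2L},
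\end{equation}
and $\Ex\,\Xi\le\delta$ because $Th\le2L$. The distance to $Q$ is a convex function and $z^t\in Q$, so induction gives
\begin{equation}\label{eq:dist}
\|\psi^t-\Pi_Q(\psi^t)\|_\infty\le\sum_{i\le t}\|\xi^i\|_\infty\le\Xi .
\end{equation}

Write $g^t=g(\psi^t)$, $\hat g^t=\hat g(\psi^t,U^t)$ and $F_t(u)=F(\psi^t)+\langle g^t,u-\psi^t\rangle\le F(u)$. For $t\ge1$ we have $A_t=A_{t-1}+a_t$ and $A_t\psi^t=A_{t-1}(\psi^{t-1}+\xi^t)+a_tz^t$. As $F_t$ is affine, every $u\in Q$ satisfies
\begin{align*}
A_tF(\psi^t)&=A_{t-1}F_t(\psi^{t-1}+\xi^t)+a_tF_t(z^t)\\
&\le A_{t-1}F(\psi^{t-1})+\|\xi^t\|_\infty+a_tF_t(u)+a_t\langle g^t,z^t-u\rangle .
\end{align*}
Also $F(\psi^0)\le F_0(u)+2$ and $a_0\le e^{-L}\le\delta$. By Eqn.~\eqref{eq:dist}, $F(\hat\psi)\le F(\psi^T)+\Xi$. Summing over $t$ gives
\begin{equation}\label{eq:gap}
\Gamma\le2\delta+2\Xi+\max_{u\in Q}\sum_{t=1}^Ta_t\langle g^t,z^t-u\rangle .
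\end{equation}

The function $\Phi(v)=\max_{z\in Q}\{\langle v,z\rangle-\frac12\|z\|_2^2\}$ has the $1$-Lipschitz gradient $\Pi_Q$. For $u\in Q$, let $B_u(v)=\Phi(v)-\langle v,u\rangle+\frac12\|u\|_2^2\ge0$. Then $B_u(v^0)=\frac12\|v^0-u\|_2^2\le2n$, and
\[
B_u(v^t)\le B_u(v^{t-1})-\eta a_t\langle\hat g^t,z^t-u\rangle+\tfrac12\eta^2a_t^2\|\hat g^t\|_2^2 .
\]
So the maximum in Eqn.~\eqref{eq:gap} is at most
\[
\frac{2n}\eta+\frac\eta2\sum_{t=1}^Ta_t^2\|\hat g^t\|_2^2+\sum_{t=1}^Ta_t\langle g^t-\hat g^t,z^t\rangle+\Big\|\sum_{t=1}^Ta_t(g^t-\hat g^t)\Big\|_1 .
\]
We apply Lemma~\ref{lem:est} and $\sum_{t\ge1}a_t^2\le h$. The first term is $2\delta$, and the second has mean at most $\eta h=\delta$. The vector $g^t-\hat g^t$ has mean zero given everything that precedes $U^t$, including $z^t$. So the third term has mean zero. By Cauchy--Schwarz and orthogonality of the summands, the fourth has mean at most $\sqrt{nh}=\delta$. Altogether, $\Ex\,\Gamma\le2\delta+2\delta+4\delta$.
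\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:ent}}]
Let $H$ denote differential entropy, let $I$ denote mutual information, and put $H_t=H(\psi^t,v^t)$. The laws whose entropies we take have bounded densities and finite second moments, so these entropies are finite.

We first bound the entropy created by one Gaussian perturbation. Let $(X,V)=(\psi^{t-1},v^{t-1})$ and $Y=X+sZ$. Then
\[
H(Y,V)-H(X,V)=I(Z;Y,V)\ge I(Z;Y)\ge\tfrac12\,\Ex\big\|\Ex[Z\mid Y]\big\|_2^2=\frac{s^2}2J(Y).
\]
The second inequality holds because a law with mean $m$ has relative entropy at least $\frac12\|m\|_2^2$ with respect to the standard Gaussian. The last equality holds because the density $p$ of $Y$ satisfies $\nabla\log p(y)=-\Ex[Z\mid Y=y]/s$.

Now follow the three maps in Eqn.~\eqref{eq:maps}. Conditioning does not increase entropy. Conditioning on the scale of $\xi^t$ therefore shows that (I) increases the entropy by at least
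\[
\sum_{\ell<L}\pi_\ell\,\frac{s_\ell^2}2\,J(\psi^{t-1}+s_\ell Z)=\frac{\delta h}{72L^4}\,\mathcal J(\psi^{t-1}).
\]
Map (II) changes the entropy by exactly $n\ln(1-h)\ge-2nh$. The vector $U^t$ is independent of the input of (III), and for each fixed $U^t$ this map preserves entropy. So (III) does not decrease the entropy. Summing over $t$,
\begin{equation}\label{eq:budget}
\frac{\delta h}{72L^4}\sum_{t=0}^{T-1}\mathcal J(\psi^t)\le H_T-H_0+4nL .
\end{equation}

We have $H_0=2n\ln2\ge0$. By the triangle inequality, $s_\ell\le1$ and Lemma~\ref{lem:est},
\[
\big(\Ex\|\psi^T\|_2^2\big)^{1/2}\le(1+T)\sqrt n,\qquad \big(\Ex\|v^T\|_2^2\big)^{1/2}\le\sqrt n+\sqrt2\,\eta .
\]
Both bounds are $2^{O(L)}$. The Gaussian maximizes entropy for a given second moment, so
\[
H_T\le n\ln\Big(\frac{\pi e}{n}\,\Ex\|(\psi^T,v^T)\|_2^2\Big)=O(nL).
\]
Substituting into Eqn.~\eqref{eq:budget} proves the lemma.
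\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:hardy}}]
\emph{Step 1: doubling the radius.} Let $Y$ have a smooth positive density $p$ with $J(Y)<\infty$. We claim that for every $R>0$,
\begin{equation}\label{eq:double}
\sqrt{\Ex\,\omega(Y,R)}\le\sqrt{\tfrac12\Ex\,\omega(Y,2R)}+\frac R2\sqrt{KJ(Y)} .
\end{equation}
By definition, $\omega_j(y,2R)=\omega_j(y+Re_j,R)+\omega_j(y-Re_j,R)$. Hence $\Ex\,\omega(Y,2R)=W_++W_-$, where
\[
W_\pm=\sum_j\int\omega_j(y,R)\,p(y\mp Re_j)\,dy .
\]
Choose the sign for which $W_\pm\le\frac12\Ex\,\omega(Y,2R)$. Apply the triangle inequality in $L^2$ of the measure $\omega_j(y,R)\,dy$ on $[n]\times\R^n$. Since $\omega_j\le K$, it gives
\[
\sqrt{\Ex\,\omega(Y,R)}\le\sqrt{W_\pm}+\Big(K\sum_j\int\Big(\sqrt{p(y)}-\sqrt{p(y\mp Re_j)}\Big)^2dy\Big)^{1/2}.
\]
The last sum is at most $R^2\sum_j\int(\partial_j\sqrt p)^2=R^2J(Y)/4$. This proves Eqn.~\eqref{eq:double}.

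\emph{Step 2: removing the Gaussian.} Write $\Omega_\ell=\Ex\,\omega(X,r_\ell)$ and $J_\ell=J(X+s_\ell Z)$. Fix $\ell<L$, and take $Y=X+s_\ell Z$ and $R=(1+1/L)r_\ell$. Each of $2n$, $1/h$ and $L^2$ is at most $2^L$, so
\[
\theta:=\Pr\big[\|Z\|_\infty>3\sqrt L\big]\le2ne^{-9L/2}\le h/L^2 .
\]
Outside this event, $\|Y-X\|_\infty\le r_\ell/(2L)$. Note that $2R+r_\ell/L=r_{\ell+1}$. Lemma~\ref{lem:br} with $d=r_\ell/L$ then gives $\omega(X,r_\ell)\le\omega(Y,R)$ and $\omega(Y,2R)\le\omega(X,r_{\ell+1})$. Since $\omega\le nK$ always,
\[
\Omega_\ell\le\Ex\,\omega(Y,R)+nK\theta,\qquad \Ex\,\omega(Y,2R)\le\Omega_{\ell+1}+nK\theta .
\]
Combining these with Eqn.~\eqref{eq:double} and $R\le2r_\ell$,
\[
\sqrt{\Omega_\ell}\le\sqrt{\Omega_{\ell+1}/2}+r_\ell\sqrt{KJ_\ell}+2\sqrt{nK\theta}.
\]

\emph{Step 3: summing over scales.} Put $w_\ell=\sqrt{\Omega_\ell/r_\ell}$. Dividing by $\sqrt{r_\ell}$ and using $r_\ell\ge h$,
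\[
w_\ell\le\sqrt{\beta/2}\;w_{\ell+1}+\sqrt{Kr_\ell J_\ell}+\frac{2\sqrt{nK}}{L}.
\]
We have $w_L\le\sqrt{nK}$ because $r_L\ge1$, and $(\beta/2)^{L/2}\le e^{3/4}$. Iterating and applying Cauchy--Schwarz,
\[
w_\ell\le e^{3/4}\Big(3\sqrt{nK}+\sum_{m<L}\sqrt{Kr_mJ_m}\Big)\le e^{3/4}\sqrt K\Big(3\sqrt n+\sqrt{L\,\mathcal J(X)}\Big).
\]
The lemma follows from $(3a+b)^2\le10(a^2+b^2)$ and $10e^{3/2}<45$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:count}}]
Let $d_i=\|\psi^{i+1}-\psi^i\|_\infty$ and
\[
\varphi_j(\psi)=1+\sum_{\ell=0}^L\frac{\omega_j(\psi,r_\ell)}{r_\ell}.
\]
Consider consecutive refreshes of coordinate $j$ at steps $t<t'$, and let $\rho$ be the radius chosen at step $t$. We show that
\begin{equation}\label{eq:charge}
\sum_{i=t}^{t'-1}(12d_i+h)\,\varphi_j(\psi^i)\ge1 .
\end{equation}
If $\rho=0$, then $\omega_j(\psi^t,r_0)\ge1$. Since $r_0=h$, we get $h\varphi_j(\psi^t)\ge1$.

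Suppose instead that $\rho=r_\ell$, and let $t\le i<t'$, so that $\|\psi^i-\psi^t\|_\infty\le r_\ell/2$. If $\ell\le L-2$, the maximality of $\rho$ and Lemma~\ref{lem:br} give
\[
1\le\omega_j(\psi^t,r_{\ell+1})\le\omega_j(\psi^i,r_{\ell+1}+r_\ell)\le\omega_j(\psi^i,r_{\ell+2}),
\]
so $\varphi_j(\psi^i)\ge1/(\beta^2\rho)$. If $\ell\ge L-1$, the same bound holds because $\beta^2\rho\ge r_L\ge1$. Now $\sum_{i=t}^{t'-1}d_i>\rho/2$ and $\beta^2<6$, and Eqn.~\eqref{eq:charge} follows.

Summing Eqn.~\eqref{eq:charge} over all coordinates and all pairs of consecutive refreshes,
\[
N\le n+\sum_{i=1}^{T-1}(12d_i+h)\sum_j\varphi_j(\psi^i).
\]
If $\Xi\le1$, then $\|\psi^i\|_\infty\le2$ by Eqn.~\eqref{eq:dist}, so $d_i\le\|\xi^{i+1}\|_\infty+3h$. Therefore
\[
N\,\mathbf 1\{\Xi\le1\}\le n+\sum_{i=1}^{T-1}\big(12\|\xi^{i+1}\|_\infty+37h\big)\sum_j\varphi_j(\psi^i).
\]
The perturbation $\xi^{i+1}$ is independent of $\psi^i$, and $12\,\Ex\|\xi^{i+1}\|_\infty\le h$ by Eqn.~\eqref{eq:xi}. Taking expectations and applying Lemma~\ref{lem:hardy} to each $\psi^i$,
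\[
\Ex\big[N\,\mathbf 1\{\Xi\le1\}\big]\le n+38h\sum_{i=1}^{T-1}\Big(n+45K(L+1)\big(n+L\,\mathcal J(\psi^i)\big)\Big).
\]
By $Th\le2L$ and Lemma~\ref{lem:ent}, this is $O(nKL^7/\delta)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
The algorithm has the law of the process with independent perturbations, conditioned on $\Xi\le1$. By Lemma~\ref{lem:conv} and Markov's inequality, this event has probability at least $\frac12$. So for any nonnegative random variable $G$, its expectation under the algorithm is at most $2\,\Ex[G\,\mathbf 1\{\Xi\le1\}]$.

Taking $G=\Gamma$ bounds the expected gap by $16\delta=\eps$. Each refresh makes $2L+3$ queries, so by Lemma~\ref{lem:count} the refreshes make $O(nKL^8/\eps)$ queries in expectation. By Lemma~\ref{lem:est}, the estimator makes at most $8q^2T=O(nq^2L/\eps^2)$ more. This proves Eqn.~\eqref{eq:cost}.

For general $F$, take $q=\frac12\eps^{1/3}$ and $K=O(L\eps^{-1/3})$. For a finite set of values, take $q=0$.
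\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:ot}}]
Apply Theorem~\ref{thm:main} to $F=E/2$ with accuracy $\eps/2$. Almost surely, $E$ is differentiable at each $\psi^t$. Its gradient there sums to zero, because $E$ is invariant under adding a constant to all coordinates. So $\sum_j\mu(V_j(\psi^t))=1$, the cells overlap only in null sets, and $P^t$ is well defined. If $\nu^t$ is its second marginal, the tangent plane of $E$ at $\psi^t$ is $u\mapsto\langle\nu^t-\nu,u\rangle-\int c\,dP^t$. Averaging and minimizing over $Q$ gives
\begin{equation}\label{eq:otgap}
2\Gamma=E(\hat\psi)+\int c\,d\bar P+\|\bar\nu-\nu\|_1 .
\end{equation}

Write $M_c=M_c(\mu,\nu)$. Duality gives $E(\hat\psi)\ge-M_c$, so $\int c\,d\bar P\le M_c+2\Gamma$. Reassigning mass $\frac12\|\bar\nu-\nu\|_1$ turns $\bar P$ into a plan with marginals $\mu$ and $\nu$. As $c\in[0,1]$, this shows that $M_c\le\int c\,d\bar P+\frac12\|\bar\nu-\nu\|_1$. Hence Eqn.~\eqref{eq:otgap} implies
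\[
\big(E(\hat\psi)+M_c\big)+\tfrac12\|\bar\nu-\nu\|_1\le2\Gamma .
\]
Both terms on the left are nonnegative, and $\Ex[2\Gamma]\le\eps$. The three bounds follow.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:sfm}}]
(a) Apply Theorem~\ref{thm:main}, with accuracy $2\eps/3$, to the second function of Lemma~\ref{lem:ex}. Then $u=(\hat\psi+\mathbf 1)/2$ lies in $[0,1]^n$ and satisfies $\Ex\hat f(u)\le\min f+\eps M$. Evaluate $f$ on the sets $S_0,\dots,S_n$ of the sorted order of $u$, and return the best one. Its value is at most $\hat f(u)$.

(b) Run (a) with $\eps=1/(4M)$. Since $f$ is integer valued, the result fails to be a minimizer with probability at most $\frac14$. Abandon the run if its number of evaluations exceeds four times the bound in (a), which also has probability at most $\frac14$. The best set from $\lceil\log_2(1/\gamma)\rceil$ independent runs is then a minimizer with probability at least $1-\gamma$.

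(c) The partial derivatives of $F$ lie in $\{k/(3M):k\in\mathbb Z,\ |k|\le D\}$. Use the last assertion of Theorem~\ref{thm:main} in (a) and (b).
\end{proof}

\end{document}
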